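# How Many Stated Choices Are Needed to Understand Actual Choices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a survey reveal each respondent's type before it can correct the endogeneity of actual choices? Existing results require $d$ exact stated probabilities per respondent when unobserved heterogeneity has dimension $d$. This paper keeps the invertibility assumption of Méango (2023) and draws scenarios at random from a convex set that spans $s$ dimensions. Under continuity and a tail condition, $\max\{d-s,0\}+2$ stated choices identify the causal parameters, with or without classical measurement error. For $2\le s\le d$, no smaller number does. In particular, two questions suffice in every dimension when all attributes vary continuously. The stated demand function is unknown and need not be differentiable. If a scenario may be a lottery, one yes/no answer suffices, even with infinite-dimensional heterogeneity, rounding, and reporting errors correlated with the actual choice.

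**Keywords:** Stated preference; revealed preference; unobserved heterogeneity; Cramér–Wold theorem.

**JEL codes:** C14, C30, D84.

## 1 Introduction

Stated preference surveys ask respondents how likely they are to choose an option in hypothetical scenarios (Manski, 1999; Blass et al., 2010). The answers may be biased forecasts and still be informative about the traits that drive actual decisions. Méango (2023) turns this observation into an identification theorem. If the answers to $d$ scenarios are a one-to-one function of a $d$-dimensional type, matching on those answers controls for the type, and counterfactual parameters of actual choice are identified. With classical measurement error, his result uses $d+1$ answers. The most recent version of the theorem, Proposition 1 of Méango, Henry, Mourifié and Oh (2026), also recovers the type from $d$ exact answers.

Richer heterogeneity makes the control more credible, but in these results it also makes the questionnaire longer. Is this trade-off unavoidable? The starting point of this paper is that the parameters depend only on the *joint distribution* of types and actual choices. That distribution can be identified even when no respondent's type is.

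Consider a job described by ten continuous attributes, with a random coefficient on each and a random intercept. Let stated probabilities be an unknown increasing transformation of the resulting index, and let the transformation vary with the scenario. Matching requires eleven answers per respondent. The main result below requires two, provided different respondents see different pairs of scenarios.

Section 2 shows that each continuously varied attribute beyond the first replaces one question, and that the resulting count is optimal. The proof rests on a nonlinear Cramér–Wold theorem. If two realisations of a random continuous function can agree only within a hyperplane, then, under a tail condition, its distribution is determined by its two-point marginals. Section 3 shows that classical measurement error costs no additional question.

Section 4 changes the questionnaire and weakens the assumptions. A single yes/no question about a lottery over scenarios identifies the parameters without finite-dimensional heterogeneity, exact reports, or classical errors. Section 5 discusses related work and limitations, and Section 6 concludes. Appendix A proves the Cramér–Wold theorem.

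## 2 Identification in the Absence of Measurement Error

### 2.1 Econometric Framework

The framework is that of Méango (2023), with the individual index omitted. An agent has an unobserved type $\eta$ in a Borel set $\mathcal H\subset\mathbb R^d$ and faces attributes $X$ with support $\mathcal X$. Her potential and actual choices are

$$D(x)=I\{S^r(x,\eta)\ge \nu^r\},\qquad D=D(X),$$

where $\nu^r$ is a shock revealed at the time of decision. Write $Z=(D,X,G)$ for the revealed preference data, where $G$ is a group label. Before deciding, the agent is shown scenarios $X_1,\dots,X_T$ from a compact set $\mathcal C\subset\mathcal X$, assigned independently of $(\eta,Z)$. She reports

$$P_t=m(X_t,\eta)\in[0,1].$$

The stated demand function $m$ is Borel and unknown. Let $m^r(x,\eta)=\mathbb E(D\mid X=x,\eta)$ be actual demand, and let $m^r_g$ be its counterpart in group $g$. The parameters of interest are the mean squared bias, the counterfactual demand, and the average structural function:

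$$MSB(x)=\mathbb E\big[(m^r(X,\eta)-m(X,\eta))^2\mid X=x\big],$$

$$F_{D\langle1,2\rangle}=\int m^r_{g_1}\,dF_{X,\eta\mid g_2},\qquad \mu^r(x)=\mathbb E[D(x)].$$

A parameter is *identified* if any two structures that satisfy the stated assumptions and generate the same observable distribution give it the same value. Statements about functions of $x$ hold $F_X$-almost everywhere.

**Assumption 1.** (1) $\nu^r$ is independent of $X$ given $\eta$. (2) $F_X\otimes F_\eta\ll F_{X,\eta}$ and $F_{X,\eta\mid g_2}\ll F_{X,\eta\mid g_1}$.

Part (1) is needed only for $\mu^r$. Part (2) is the overlap condition. It is implicit in Méango (2023), and Méango et al. (2026) make it explicit for $\mu^r$.

Suppose that $V$ is a one-to-one Borel function of $\eta$ with values in a Polish space. Then $\sigma(V)=\sigma(\eta)$, because one-to-one Borel maps send Borel sets to Borel sets (Kechris, 1995, Theorem 15.1). Under Assumption 1,

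$$
\begin{aligned}
\mu^r(x)&=\int \mathbb E(D\mid X=x,V=v)\,dF_V(v),\\
F_{D\langle1,2\rangle}&=\int \mathbb E(D\mid X=x,V=v,G=g_1)\,dF_{X,V\mid g_2}(x,v).
\end{aligned}\tag{2.1}
$$

The distribution of $(Z,V)$ likewise determines $MSB(x)$ whenever $m(x,\eta)$ is a known function of $V$. It is therefore enough to identify that distribution. The analyst need not observe $V$.

### 2.2 Main Identification Result

The invertibility condition is that of Assumption 2 in Méango (2023).

**Assumption 2.** The set $\mathcal C$ contains $d$ linearly independent vectors. For any linearly independent $x_1,\dots,x_d\in\mathcal C$, the map $\eta\mapsto(m(x_1,\eta),\dots,m(x_d,\eta))$ is one-to-one.

The next assumption says that some attributes can be varied continuously. For a continuous function $f$ on a compact set, define

$$\rho(f,\delta)=\sup\{t\in(0,1]: |f(x)-f(x')|\le\delta \text{ whenever } |x-x'|\le t\}.$$

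**Assumption 3.**

1. $\mathcal C$ contains a compact convex set $K$ whose linear span has dimension $s\ge2$, and $m(\cdot,\eta)$ is continuous on $K$ for every $\eta$.
2. $\mathbb E\big[\rho(m(\cdot,\eta)|_K,\delta)^{-n}\big]<\infty$ for all $\delta>0$ and $n\ge1$.

If scenarios include a constant and $q$ attributes vary over a box, then $s=q+1$. Part (2) says that very steep stated demands are rare. It is automatic if $\mathcal H$ is compact and $m$ is continuous. It also holds if $m(\cdot,\eta)$ is Hölder, with a fixed exponent and a constant that has finite moments of all orders. The logit model with normal or lognormal coefficients is an example. The type may be discrete, continuous or singular.

One model that satisfies Assumption 2 is $m(x,\eta)=\Gamma(x,x\cdot\eta)$, where $\Gamma$ is unknown, continuous, and strictly increasing in its second argument. No index structure is assumed below.

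**The survey.** Let $k=\max\{d-s,0\}$. Choose $z_1,\dots,z_k\in\mathcal C$ such that $K\cup\{z_1,\dots,z_k\}$ spans at least $d$ dimensions. Every respondent answers these $k$ fixed scenarios. She also answers two random scenarios, drawn from a distribution with support $K^2$. Define

$$A=(m(z_j,\eta))_{j\le k},\qquad f=m(\cdot,\eta)|_K,\qquad V=(A,f).$$

To see why two random scenarios can be enough, take $k=0$ and let $K$ be an interval. Two stated demand curves then meet at most once. Among respondents who give the same answer at the left endpoint, ranks are therefore the same at every other scenario. Pairs of answers give the conditional quantiles at each scenario, and joining quantiles of equal rank gives the curves.

With several attributes, this argument recovers the distribution of $f$ along each line, but not across lines. The following lemma closes the gap. Let $K$ be compact and convex, with nonempty interior in $\mathbb R^q$. Call a set of continuous functions on $K$ *flat* if any two distinct members agree only on a subset of some affine hyperplane. Call a probability $Q$ on $C(K)$ *flat* if it is carried by a flat Borel set. Call it *light-tailed* if $\int\rho(f,\delta)^{-n}\,dQ(f)<\infty$ for all $\delta>0$ and $n\ge1$.

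**Lemma 1.** *Let $Q$ and $Q'$ be flat probabilities on $C(K)$, possibly carried by different flat sets. Then $Q=Q'$ in each of the following cases:*

*(a) both are light-tailed, and they give $(f(x),f(x'))$ the same distribution for all $x,x'\in K$;*

*(b) they give $(f(x),f(x'),f(x''))$ the same distribution for all $x,x',x''\in K$.*

The proof, in Appendix A, compares each function with a reference function $g$. If the two cross, they do so along a hyperplane, and a second answer reveals on which side of that hyperplane a scenario lies. This defines a Radon transform, which can be inverted. The hyperplane and the first answer then determine the whole function.

The following proposition is the main result.

**Proposition 1.** *Suppose Assumptions 2 and 3 hold. Then the survey with*

$$T=\max\{d-s,0\}+2$$

*scenarios per respondent identifies the distribution of $(Z,V)$. Under Assumption 1, it identifies $\mu^r(\cdot)$, $F_{D\langle1,2\rangle}$, and $MSB(\cdot)$ on $K$. Without Assumption 3.(2), the same conclusions hold with one more scenario, the three random scenarios being drawn from a distribution with support $K^3$.*

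*Proof.* Take two types with the same value of $A$. Suppose the set on which their stated demands agree in $K$ lies in no hyperplane of the affine hull of $K$. That set then has the same affine hull as $K$, and so the same linear span. Together with the $z_j$, it contains $d$ linearly independent scenarios. By Assumption 2, the two types are equal. Hence $V$ is a one-to-one Borel function of $\eta$, and each section

$$\mathcal F_a=\{f:(a,f)\in V(\mathcal H)\}$$

is a flat Borel set, once the affine hull of $K$ is identified with $\mathbb R^q$.

Now take two structures with the same observable distribution. By random assignment, they give $(Z,A,f(x),f(x'))$ the same distribution for a dense set of pairs $(x,x')$. Select a countable dense subset of these pairs and condition on $(Z,A)$. For almost every conditioning value, the two conditional distributions of $f$ are flat and light-tailed, and their two-point marginals agree at the selected pairs. By continuity, they agree at all pairs. Lemma 1(a) shows that the conditional distributions coincide, so the distribution of $(Z,V)$ is identified.

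With three random scenarios, use Lemma 1(b) instead. The parameters follow from (2.1) and from $m(x,\eta)=f(x)$ on $K$. ∎

When $\mathcal X=K$ and $s=d$, two answers identify all three parameters. Proposition 1 of Méango (2023) uses $d$ answers for $\mu^r$ and $d+1$ for the mean squared bias.

As in that paper, the mean squared bias outside $K$ requires one more scenario, drawn from a distribution that dominates $F_X$. Appending its answer to $A$ identifies $m(x,\eta)$ as a function of $V$. This gives $MSB$ on all of $\mathcal X$ when $F_{X,\eta}\ll F_X\otimes F_\eta$.

The proof uses less than Assumption 2. It needs only that $V$ is one-to-one and that the sections $\mathcal F_a$ are flat. Neither condition refers to the dimension of $\eta$.

### 2.3 Optimality

**Proposition 2.** *For every $2\le s\le d$, there is a scenario set $\mathcal C$ and there are two structures satisfying Assumptions 1–3 with the following properties. Their values of $\mu^r(x)$ differ at every $x$. They generate the same observable distribution in every survey with at most $d-s+1$ scenarios per respondent. Both have $m(x,\eta)=\Lambda(x\cdot\eta)$, where $\Lambda$ is the logistic function.*

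*Proof.* Let $e_j$ be the coordinate vectors of $\mathbb R^d$, and set

$$K=\{1\}\times[1,2]^{s-1}\times\{0\}^{d-s},\qquad \mathcal C=K\cup\{e_{s+1},\dots,e_d\}.$$

Let $\psi\neq0$ be a real Schwartz function whose Fourier transform is supported in the balls of radius $1/2$ around $\pm(1,-1,1,\dots,1)$. In particular, $\int\psi=0$.

Take any $T\le d-s+1$ scenarios $x_t\in\mathcal C$ and any $\xi$ in their span. If some $e_j$ with $j>s$ is not among the scenarios, then $\xi_j=0$. Otherwise at most one scenario belongs to $K$, and $\xi_1\xi_2\ge0$. In both cases $\hat\psi(\xi)=0$. The image of the signed measure $\psi(\eta)\,d\eta$ under $\eta\mapsto(x_t\cdot\eta)_{t\le T}$ thus has zero Fourier transform, and is zero.

Let $\varphi$ be the density proportional to $|\psi(\eta)|+e^{-|\eta|^2}$. Put $h=c\psi/\varphi$, with $c>0$ small enough that $|h|\le1/2$. Choose $F_X$ with support $\mathcal C$ and a function $a:\mathcal C\to\{-1,1\}$ with $\int a\,dF_X=0$.

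In the first structure, $\eta\sim\varphi$, $X\sim F_X$ and a fair coin $D$ are independent, and $\mu^r\equiv1/2$. In the second, the density of $(D,X,\eta)$ with respect to $F_X(dx)\,\varphi(\eta)\,d\eta$ is

$$\tfrac12\ \text{ on } \{D=1\},\qquad \tfrac12\big(1+a(x)h(\eta)\big)\ \text{ on } \{D=0\}.\tag{2.2}$$

The marginals of $X$ and $\eta$ are unchanged, and $m^r(x,\eta)=1/(2+a(x)h(\eta))$. In both structures take $S^r=m^r$, an independent uniform shock $\nu^r$, and an independent group label. Assumptions 1 and 2 then hold. Assumption 3 holds because $m(\cdot,\eta)$ is $|\eta|/4$-Lipschitz and $\varphi$ has all moments.

For each value of $(D,X)$, the two structures differ by a multiple of $\psi(\eta)\,d\eta$. They are therefore observationally equivalent. Since $h$ is nonconstant with mean zero, Jensen's inequality gives $\mu^r(x)>1/2$ in the second structure. ∎

Continuous variation cannot be dispensed with. If $\mathcal C$ is finite, the spans of $d-1$ scenarios form a finite union of proper subspaces. Choosing $\hat\psi$ to vanish on that union shows that $d$ answers are then necessary.

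## 3 Identification in the Presence of Measurement Error

This section adopts the classical error model of Méango (2023).

**Assumption 4.** The analyst observes $P_t^*$, where $L(P^*_t)=L(P_t)+\epsilon_t$ for a known, real-valued, one-to-one Borel function $L$. Given the scenarios and $(\eta,Z)$, the errors are independent, and the distribution of $\epsilon_t$ depends only on $X_t$. It has mean zero and a characteristic function $\phi(\cdot\mid X_t)$ without zeros.

As in that paper, a repeated scenario identifies the error distribution. Here the repetition is assigned to a separate random subsample. Its members answer the same scenario twice, drawn from the equal mixture of the distributions of $X_1,\dots,X_T$ in the main survey. Nobody answers more than $T$ questions.

**Proposition 3.** *Under Assumption 4 and with this subsample, Proposition 1 holds with the same number of scenarios per respondent.*

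*Proof.* The argument is that of Kotlarski (1967) and Evdokimov (2010). Fix the repeated scenario $x$. Write $\phi=\phi(\cdot\mid x)$, and let $\chi$ be the characteristic function of $L(m(x,\eta))$. The two transformed reports have joint characteristic function

$$\Psi(\omega_1,\omega_2)=\chi(\omega_1+\omega_2)\,\phi(\omega_1)\,\phi(\omega_2).$$

For $u$ near zero, $\chi(u)\ne0$, and

$$\frac{\Psi(\omega+u,-\omega)}{\Psi(\omega,-\omega)\,\Psi(u,0)}=\frac{\phi(\omega+u)}{\phi(\omega)\,\phi(u)}.$$

The derivative at $u=0$ is $\phi'(\omega)/\phi(\omega)$, because the error has mean zero. With $\phi(0)=1$, this identifies $\phi$.

In the main survey, divide the characteristic function of $(L(P_t^*))_{t\le T}$, given the scenarios and $Z$, by $\prod_t\phi(\omega_t\mid X_t)$. This identifies the distribution of $(Z,P_1,\dots,P_T)$ for almost every assignment of scenarios. Proposition 1 now applies. ∎

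## 4 Identification from One Coarse Answer

Stated probabilities are usually rounded, and reporting errors may be related to the type and to the actual choice. This section allows for both by letting the scenario itself be uncertain.

The type now belongs to any standard Borel space. Let $x_1,x_2,\dots$ be a finite or countable list of scenarios, and put $M=(m(x_j,\eta))_j$. A *lottery scenario* is a triple $(\lambda,u,w)$, where $w$ is a probability vector with finitely many nonzero entries. The respondent is told that an independent draw, revealed before she decides, will have one of the following outcomes:

- with probability $\lambda w_j$, the attributes are $x_j$;
- with probability $(1-\lambda)u$, only option 1 is available;
- with probability $(1-\lambda)(1-u)$, only option 0 is available.

By the law of total probability, her chance of choosing option 1 is

$$p=(1-\lambda)u+\lambda\,w\cdot M.\tag{4.1}$$

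The analyst draws $\lambda$, $u$ and $w$ independently, with $u$ uniform on $[0,1]$. Each $\lambda\in\{1/2,1/3,\dots\}$ and each rational $w$ has positive probability. The respondent says only whether choosing option 1 is more likely than not.

**Assumption 5.**

1. The map $\eta\mapsto M$ is one-to-one.
2. The answer is $Y=I\{p>\tau\}$, where $p$ is given by (4.1), $\tau\in(0,1)$ is an unobserved threshold, and $(\tau,\eta,Z)$ is independent of $(\lambda,u,w)$.
3. $\mathbb E[(\tau(1-\tau))^{-n}]<\infty$ for every $n\ge1$.

If stated demands are continuous and the list is dense, part (1) says only that different types have different stated demand functions. Part (2) allows any dependence between $\tau$ and $(\eta,Z)$. Part (3) says that respondents rarely call a nearly impossible event likely, or a nearly certain event unlikely.

For example, suppose the respondent adds an error $\epsilon$ to the log-odds of $p$ and then rounds by a personal monotone rule. Her report exceeds one half when the unrounded number exceeds some personal cutoff $c$, so that $\tau=\Lambda(\Lambda^{-1}(c)-\epsilon)$. Part (3) holds if $c$ is bounded away from 0 and 1 and $\epsilon$ has all exponential moments. The error may be biased and correlated with $D$, but it may not depend on the lottery drawn.

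**Proposition 4.** *Under Assumption 5, one answer per respondent identifies the distribution of $(Z,M)$. Under Assumption 1, it identifies $\mu^r(\cdot)$, $F_{D\langle1,2\rangle}$, and $MSB(\cdot)$ on the list of scenarios. Identification of $\mu^r$ can fail if Assumption 5.(3) is imposed only up to a finite order.*

*Proof.* Fix $w$, an integer $n\ge1$ and a Borel set $B$, and write $W=w\cdot M\in[0,1]$. The data identify

$$H(\lambda)=\mathbb E\big[n(1-\lambda)^nu^{n-1}(1-Y)\,I\{Z\in B\}\mid\lambda,w\big].$$

We have $Y=0$ exactly when $(1-\lambda)u\le\tau-\lambda W$. Integrating over $u$ gives

$$H(\lambda)=\mathbb E\big[c_\lambda(\tau-\lambda W)^n\,I\{Z\in B\}\big],$$

where $c_\lambda(t)=\min\{\max\{t,0\},1-\lambda\}$.

The truncation is inactive when $\lambda\le\tau\le1-\lambda$. By Markov's inequality, the complementary event has probability $O(\lambda^{n+1})$. All integrands are bounded by one, so

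$$H(\lambda)=\sum_{j=0}^n\binom nj(-\lambda)^j\,\mathbb E\big[\tau^{n-j}W^j\,I\{Z\in B\}\big]+O(\lambda^{n+1}).$$

The coefficients of such an expansion along $\lambda\to0$ are unique. The last one identifies $\mathbb E[(w\cdot M)^nI\{Z\in B\}]$.

For any finite set of coordinates, this is a homogeneous polynomial in $w$. It is known at the rational points of the simplex, and hence everywhere. All mixed moments of $M$ on the event $\{Z\in B\}$ are therefore identified. Since $M$ is bounded, they determine the distribution of $(Z,M)$. Apply (2.1) with $V=M$.

For the last claim, fix $n$. Let $\tau$ have the $\mathrm{Beta}(n+1,n+1)$ distribution, independently of everything else. The moment condition then holds up to order $n$. Let $\eta$ be uniform on $[0,1]$ and $m(x,\eta)=\eta$. For every lottery, $\Pr(Y=1\mid\eta)$ is a polynomial in $\eta$ of degree at most $2n+1$.

Use the two structures from the proof of Proposition 2, with $\varphi$ uniform and $h$ equal to half the shifted Legendre polynomial of degree $2n+2$. By orthogonality they are observationally equivalent, and their values of $\mu^r$ differ. ∎

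## 5 Discussion

The framework, the parameters, and the use of stated choices as a control are due to Méango (2023). Méango et al. (2026) require invertibility at only one $d$-tuple of scenarios, and they also study unmatched samples and imperfect recovery of types. Their point identification result matches individuals on exact reports. Proposition 1 uses invertibility at many tuples, as Méango (2023) assumes, and shows how many questions this saves. Proposition 4 asks less of $m$ than either paper, at the price of a different question.

Méango and Girsberger (2025) show that two stated choices identify distributions of ex ante returns and willingness-to-pay. They do not recover the joint distribution of whole stated demand functions and actual choices, which is the object needed to remove confounding.

When stated demand is a known transformation of a linear index, the distribution of types follows from the classical Cramér–Wold theorem, as in the random coefficients literature (Beran and Hall, 1992; Gaillac and Gautier, 2021). Lemma 1 assumes only a crossing pattern, akin to the intermediate preferences of Grandmont (1978). Its first step is a conditional form of the rank invariance discussed in Appendix A of Méango (2023). Its analytic input is the support theorem of Helgason (1999), whose connection with Cramér–Wold theorems is studied by Boman and Lindskog (2009).

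Proxy methods identify causal effects under completeness conditions (Miao et al., 2018; Deaner, 2022). A single answer need not be a complete proxy here. In the first structure of Proposition 2 with $s=d$, we have $\mathbb E[h(\eta)\mid X_1,P_1]=0$ although $h\ne0$. Two answers still identify the model.

The lottery in Section 4 is an incomplete scenario in the sense of Manski (1999). It turns the survey into a binary choice model with random coefficients (Ichimura and Thompson, 1998), in which $u$ acts as a special regressor (Lewbel, 2000). Recovering moments from local variation follows Fox et al. (2012) and Allen and Rehbeck (2020). Ge et al. (2026) study moment recovery for linear preferences from few queries. The role of the lottery is to make the index linear whatever the shape of stated demand.

Three limitations remain. First, the paper does not settle whether the tail condition can be dropped from Proposition 1 without adding a question. Second, Proposition 4 relies on respondents combining probabilities as in (4.1), up to their personal threshold. Third, the results concern identification only. Estimators that classify individuals, such as that of Bonhomme et al. (2022), do not apply directly, and shorter questionnaires may require much larger samples.

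## 6 Conclusion

Stated choices can correct for unobserved heterogeneity without revealing anyone's type. Random variation in scenarios across respondents substitutes for repeated questioning of each respondent. With ordinary scenarios and $2\le s\le d$, exactly $d-s+2$ questions are needed in the worst case. With lottery scenarios, one coarse answer is enough for heterogeneity of any dimension.

## Appendix A: Proof of Lemma 1

The proof uses the following result (Helgason, 1999, Chapter I, Theorem 2.6 and Corollary 2.8).

**Support theorem.** *Let $q\ge2$. Let $F$ be continuous on $\mathbb R^q$, with $|\beta|^nF(\beta)$ bounded for every $n$. If $F$ integrates to zero over every hyperplane disjoint from a compact convex set $C$, then $F=0$ outside $C$.*

Let $U$ be the interior of $K$ and put $S=(Q+Q')/2$. By inner regularity, $Q$ and $Q'$ are carried by $\sigma$-compact flat sets $\mathcal F$ and $\mathcal F'$. In both cases of the lemma, their two-point marginals agree.

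Two functions $f,g$ are *ordered* if $f\ge g$ on $K$ or $f\le g$ on $K$. They *cross* along the hyperplane $\Pi=\{\ell=0\}$, where $\ell$ is affine, if $\Pi$ meets $U$ and $\operatorname{sign}(f-g)=\operatorname{sign}\ell$ on $K$.

**Fact 1.** *Two members of a flat set are ordered or cross.*

If they are distinct, let $\Pi$ contain the set on which they agree. Their difference has a constant nonzero sign on each of the at most two convex parts of $K\setminus\Pi$. If only one sign occurs, they are ordered. Otherwise $\Pi$ meets $U$, and the difference vanishes on $\Pi\cap K$ by continuity.

**Fact 2.** *A probability on a set of pairwise ordered functions is determined by its one-point marginals.*

Any two events of the form $\{f(x)\le t\}$ are nested on such a set. The probability of a finite intersection of these events is thus the minimum of their probabilities.

### Step 1: Restrictions to segments

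Fix $x,x'\in K$. By Fact 1, two members of a flat set that agree at $x$ are ordered on the segment $[x,x']$. Condition on $f(x)$ and apply Fact 2, using a countable dense set of points of the segment. It follows that $f|_{[x,x']}$ has the same distribution under $Q$ and $Q'$.

The restrictions of the members of $\mathcal F$ form a $\sigma$-compact set. Hence $Q'$-almost every function agrees on $[x,x']$ with some member of $\mathcal F$. The same holds with the roles of the two probabilities exchanged.

### Step 2: Pairs drawn from the mixture

By flatness and Fubini's theorem, Lebesgue-almost every $x\in U$ satisfies

$$(Q\otimes Q)\{f(x)=g(x),\ f\ne g\}=0.$$

Let $E$ be a countable dense set of such points. Under $Q\otimes Q$, the following hold almost surely for all $x,x'\in E$ and all rational $t\in[0,1]$:

- (i) If $f-g$ vanishes at $x$, it vanishes at $x'$.
- (ii) If $f-g$ has the same strict sign at $x$ and $x'$, it does not have the opposite strict sign at $tx+(1-t)x'$.

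Each statement concerns a single segment. By Step 1, they all hold almost surely under $S\otimes S$ as well.

Take a pair $f\ne g$ that satisfies (i) and (ii). By (i) and continuity, $f-g$ has no zero in $E$. Let $U_+$ and $U_-$ be the open subsets of $U$ where it is positive and negative. If one of them is empty, the pair is ordered. Suppose both are nonempty.

By (ii) and continuity, no segment with endpoints in $U_+$ meets $U_-$. The union of these segments is open, and $U_+\cup U_-$ is dense, so the union lies in $\overline{U_+}$. Thus $\overline{U_+}$ is convex, and so is $\overline{U_-}$. Their interiors are disjoint, since $f=g$ on their intersection and $E$ is dense.

A separating hyperplane $\Pi=\{\ell=0\}$ therefore meets $U$ and satisfies

$$\operatorname{sign}(f-g)=\operatorname{sign}\ell\ne0\ \text{ on }E,\qquad f=g\ \text{ on }\Pi\cap K.\tag{A.1}$$

The second statement follows from the first by continuity. The signs on $E$ determine $\Pi$.

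By Fubini's theorem, there is a Borel set $\mathcal G\subset\mathcal F\cup\mathcal F'$ with $S(\mathcal G)=1$ and the following property. For each $g\in\mathcal G$, $S$-almost every $f$ is either ordered with $g$ or satisfies (A.1).

### Step 3: The distribution of the crossing hyperplane

Fix $g\in\mathcal G$ and define the open set

$$O_g=\{f\in C(K): f-g\text{ takes both signs}\}.$$

Translate coordinates so that $0\in E$. The polar set $K^\circ=\{\beta:\beta\cdot x\le1\text{ for all }x\in K\}$ is then compact and convex, and contains $0$.

For $f\in O_g$ satisfying (A.1), write its hyperplane as $\{x:b(f)\cdot x=1\}$. Then $b(f)\notin K^\circ$ and $f(0)\ne g(0)$. Set $b(f)=0$ for all other $f$. For $S$-almost every $f$ and all $x\in E$,

$$b(f)\cdot x>1\iff\big(f(x)-g(x)\big)\big(f(0)-g(0)\big)<0.\tag{A.2}$$

These countably many events determine $b(f)$, so $b$ is measurable.

Let $J\subset\mathbb R$ be a Borel set at distance at least $\delta>0$ from $g(0)$. Define a finite signed measure on $\mathbb R^q$ by

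$$\sigma(B)=(Q-Q')\{f:\ f(0)\in J,\ b(f)\in B\}.$$

We show that $\sigma$ vanishes outside $K^\circ$.

*Case (a).* By (A.2) and the equality of two-point marginals, $\sigma\{\beta\cdot x>1\}=0$ for all $x\in E$. For a unit vector $\theta$, let $\gamma(\theta)=\max_{\beta\in K^\circ}\theta\cdot\beta$. For $t>0$, the point $\theta/t$ belongs to $U$ exactly when $t>\gamma(\theta)$. Approximating this point by points of $E$ gives $\sigma\{\theta\cdot\beta>t\}=0$ for all but countably many $t>\gamma(\theta)$. Thus:

$$\text{the image of }\sigma\text{ under }\beta\mapsto\theta\cdot\beta\text{ vanishes on }(\gamma(\theta),\infty).\tag{A.3}$$

This proves the claim when $q=1$.

For $q\ge2$, let $K$ contain the ball of radius $r_0$ around $0$. If $b(f)\neq 0$, the hyperplane of $f$ lies at distance $1/|b(f)|$ from $0$. If this distance is less than $r_0$, then $f=g$ at the nearest point of the hyperplane. When $f(0)\in J$, the functions $f$ and $g$ cannot both move by at most $\delta/3$ between $0$ and that point. Hence

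$$|b(f)|\le\max\{r_0^{-1},\ \rho(f,\delta/3)^{-1},\ \rho(g,\delta/3)^{-1}\}.$$

Since $Q$ and $Q'$ are light-tailed, $|\sigma|$ has finite moments of all orders.

Convolve $\sigma$ with a smooth density supported in the ball of radius $\varepsilon$. The result is continuous and decays faster than every power. By (A.3), it integrates to zero over every hyperplane $\{\theta\cdot\beta=t\}$ with $t>\gamma(\theta)+\varepsilon$. By the support theorem, it vanishes outside the closed $\varepsilon$-neighbourhood of $K^\circ$. Letting $\varepsilon\to0$ proves the claim.

*Case (b).* Now (A.2) and the equality of three-point marginals give

$$\sigma\{\beta\cdot x>1,\ \beta\cdot x'>1\}=0\qquad(x,x'\in E).$$

Let $x,x'\in U$. For $t,t'\ge1$, the points $x/t$ and $x'/t'$ lie in $U$. Approximating them as in case (a) shows that the image of $\sigma$ under $\beta\mapsto(\beta\cdot x,\beta\cdot x')$ vanishes on $(1,\infty)^2$.

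Take $x'=x+\alpha v$, with $v\in\mathbb R^q$ and $\alpha>0$ small. Since $\beta\cdot v$ is a function of $(\beta\cdot x,\beta\cdot x')$,

$$\int e^{i\beta\cdot v}\,I\{\beta\cdot x>1,\ \beta\cdot(x+\alpha v)>1\}\,d\sigma(\beta)=0.$$

Let $\alpha\to0$. By dominated convergence, the restriction of $\sigma$ to $\{\beta\cdot x>1\}$ has zero Fourier transform, and so vanishes. As $x$ ranges over $E$, these half-spaces cover the complement of $K^\circ$. This proves the claim.

In both cases $J$ and $\delta$ were arbitrary, and $f(0)\ne g(0)$ almost everywhere on $O_g$. Hence the restrictions of $Q$ and $Q'$ to $O_g$ have the same image under $f\mapsto(f(0),b(f))$.

### Step 4: The hyperplane and one value determine the function

We show that $Q=Q'$ on $O_g$. By symmetry, assume $g\in\mathcal F$. By Step 3, $Q(O_g)=Q'(O_g)$, and we may assume this number is positive.

Couple $f\sim Q(\cdot\mid O_g)$ and $f'\sim Q'(\cdot\mid O_g)$ so that $(f(0),b(f))=(f'(0),b(f'))$. Almost surely, the following three statements hold:

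- $f\in\mathcal F$;
- $f$ and $f'$ satisfy (A.1) with the same hyperplane $\Pi$;
- on each segment with endpoints in $E$, $f'$ agrees with some member of $\mathcal F$, by Step 1.

Let $x,x'\in E$ lie on opposite sides of $\Pi$, with $f(x)=f'(x)$. We claim that $f(x')=f'(x')$. Let $c\in U$ be the point where $[x,x']$ meets $\Pi$, and choose $f''\in\mathcal F$ equal to $f'$ on that segment. Then $f$ and $f''$ agree at $x$. They also agree at $c$, where both equal $g(c)$. By Fact 1, there are two possibilities.

If $f$ and $f''$ cross, their hyperplane contains $x$ and $c$, and therefore $x'$. This gives $f(x')=f''(x')=f'(x')$.

Otherwise they are ordered. Both $f-g$ and $f''-g$ take both signs, so $f$ and $f''$ each cross $g$, by Fact 1. Both crossing hyperplanes pass through the interior point $c$. The sets $\{f>g\}$ and $\{f''>g\}$ are nested, which forces these hyperplanes to coincide. Then $f=g=f''$ on $\Pi\cap K$, and $f=f''$ at $x\notin\Pi$. No hyperplane contains all these points. Flatness gives $f=f''$, and the claim follows.

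Apply the claim with $x=0$. It gives $f=f'$ at every point of $E$ on the far side of $\Pi$. Applying it again from one of those points gives equality on the near side. Since $E$ is dense and misses $\Pi$, we obtain $f=f'$ almost surely. Thus $Q=Q'$ on $O_g$.

### Step 5: Functions that cross no other

Let $O=\bigcup_{g\in\mathcal G}O_g$. Since $C(K)$ is separable, countably many of the open sets $O_g$ cover $O$. By Step 4, $Q=Q'$ on $O$.

The remaining mass of both probabilities lies on $\mathcal G\setminus O$. Any two members $f,g$ of this set are ordered, because $f\notin O_g$. By subtraction, the restrictions of $Q$ and $Q'$ to this set have the same mass and the same one-point marginals. They coincide by Fact 2. Hence $Q=Q'$. ∎
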